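# Clustering Can Be Asymptotically Throughput Optimal in Multi-channel WLANs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Channel switching policies are usually designed to spread nodes evenly, and a tendency to gather them on one channel is regarded as a defect. We ask whether such clustering can be optimal. We consider $K\ge2$ identical channels and $N$ buffered nodes with Poisson arrivals and memoryless backoff with fixed, bounded windows, and we make no decoupling approximation. We let $N$ grow, with individual rates that vanish but no faster than polynomially. No policy that moves nodes only after their own transmissions or while their queues are empty can then sustain more than the peak throughput of $K-1$ channels. A distributed policy that does not know $N$ sustains any total rate below $K-1$ times the throughput of a lone node, and it does so by gathering all but $K-1$ nodes on one channel. The two thresholds coincide when the initial window is at most $1+2\sqrt{T_c/\sigma}$, where $T_c$ and $\sigma$ are the lengths of a collision and an idle slot. The results concern stability: waiting times under this policy are exponential in $N$.**

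## I. Introduction

In a multi-channel WLAN, the value of a channel to a node depends on how many other nodes contend for it. Wang and Liu [1] asked which switching policies make the best use of this congestion diversity, as measured by the stability region. They showed that, in a mean-field model with large windows, *equi-occupancy* is optimal among policies that give all nodes the same channel occupancy distribution. Equi-occupancy means that each node spends equal time on every channel. They proposed two implementations, switching after success (SAS) and switching after collision (SAC). They also noted a drawback of each: SAS lets nodes cluster on one channel, and SAC interrupts the service of a packet. They suggested that some combination of the two might do better.

Our starting point is that equi-occupancy constrains only averages. A system that keeps nearly all nodes on one channel satisfies it, provided every channel is equally likely to be that one. The distinction matters when the backoff window is bounded and many nodes are backlogged. Spreading these nodes evenly jams all the channels, whereas gathering them jams only one.

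We therefore ask whether clustering can be throughput optimal. For this to happen under a distributed policy, the nodes must agree on a channel to give up, keep the other channels occupied but uncrowded, and take turns on them according to their needs. We show that one rule does all of this: *a node whose success ends a contention moves to the next channel*. We call it switching after resolution (SAR).

Our contributions are as follows. All concern the exact queueing system with memoryless backoff and fixed MAC parameters.

- We give an outer bound for every policy that moves a node only after its own transmission or while its queue is empty. This includes centralized, queue-aware and node-dependent policies. When individual rates are small, one of the $K$ channels is necessarily lost (Theorem 1).
- For large $N$, and rates and policy weights that are at least inverse polynomial in $N$, the stability region of SAR is an explicit box, up to an exponentially small error (Theorem 2).
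- If in addition the individual rates vanish and the initial window satisfies $W\le1+2\sqrt{T_c/\sigma}$, SAR asymptotically attains the outer bound. Each node needs to know only its own rate (Theorem 3). With the timing parameters of [1] the condition is $W\le17$, and at $W=32$ SAR attains over 93% of the bound.
- On two channels, SAS and SAC with positive switching probabilities are unstable unless some rate is exponentially small in $N$ (Proposition 2). Equi-occupancy policies can thus differ in sustainable rate by an exponential factor.

Most analyses of 802.11, including [1], rest on Bianchi's decoupling approximation [2]. Bordenave, McDonald and Proutiere [3] justify the decoupled stability region of a single channel when attempt probabilities are of order $1/N$. With fixed parameters, a few nodes may instead capture the channel. Capture underlies the stability of polynomial backoff [4] and the implicit admission control found by Combes, Mathieu and Bonald [5] for saturated exponential backoff. These works are the closest to ours in spirit, but they rely on unbounded windows to silence the other nodes.

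For several channels, Bonald and Feuillet [6] prove optimality results for collision-free CSMA, and Cohen and Leshem [7] study channel selection by saturated Aloha users. Channels are deliberately loaded unequally in [8], and successes coordinate two virtual channels in [9]. Clustering itself is akin to condensation in zero-range processes, where crowded sites release particles slowly [10], although we use no product form for the full system. We know of no earlier matching bounds for channel switching with queues, collisions and bounded windows.

Section II presents the model and Section III the outer bound. Section IV derives the stability region of SAR. Section V compares SAR with SAS and SAC and discusses the limits of the results.

## II. System Model and Preliminaries

There are $N$ nodes with infinite buffers and $K\ge2$ identical channels, indexed modulo $K$. Each node is on one channel at a time. It is *active* if its queue length $Q_i(t)$ is positive.

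Time is discrete, and each channel divides it into its own sequence of slots. The *contenders* of a slot are the active nodes on the channel when the slot begins. The slot is idle, a success or a collision according as zero, one or several contenders transmit. Its length is then $\sigma$, $T_s$ or $T_c$. These are positive integers, and $\ell$ denotes the largest. A slot is *in progress* at $t$ if it begins before $t$ and ends after $t$.

At the end of a success, the sender removes one packet and returns to backoff stage 0. At the end of a collision, each transmitter advances one stage, up to a maximum $m\ge0$. We assume the following.

- **(A1)** Packets arrive at node $i$ as a Poisson process of rate $\lambda_i$ per time unit, independently of everything else.
- **(A2)** Backoff is memoryless. A contender in stage $s$ transmits with probability $\tau_s$, where $1>\tau_0\ge\dots\ge\tau_m>0$. Specifically, contender $i$ transmits in a slot beginning at $t$ if $U_i(t)\le\tau_s$, where the $U_i(t)$ are independent and uniform on $[0,1]$.
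- **(A3)** The parameters $K,m,\tau_s,\sigma,T_s,T_c$ do not depend on $N$.

The mean backoff lengths of the 802.11 DCF with initial window $W\ge2$ correspond to $\tau_s=2/(2^sW+1)$.

At each time, the slots that end take effect first. Arrivals are then added, switches are made, the state is recorded, and new slots begin. An *initial state* has arbitrary queues and channel positions, all stages equal to 0, and a slot about to begin on every channel.

*Definition 1:* A switching policy is *admissible* if it moves a node at time $t$ only when a transmission of that node ends at $t$, or when its queue was empty at $t-1$. Decisions may be randomized and may depend on the entire past of the system.

This class contains SAS, SAC, and all *nonpreemptive* policies, which keep a packet on one channel throughout its service.

*Definition 2:* The *stability region* $\Lambda^{\mathbf g}$ of a policy $\mathbf g$ is the set of $\boldsymbol\lambda$ such that, from every initial state,
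$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E[Q_i(t)]<\infty .$$

Write $|\boldsymbol\lambda|=\sum_i\lambda_i$, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest rates. With $q=1-\tau_m$, a slot with $u$ contenders satisfies
$$P(\text{success})\le uq^{u-1}. \tag{1}$$

Let $\mu_u$ be the success probability divided by the mean slot length when there are $u\ge1$ contenders, all in stage 0. With $x=\tau_0/(1-\tau_0)$,
$$\frac1{\mu_u}=T_s+\frac{\sigma+T_c\big((1+x)^u-1-ux\big)}{ux}. \tag{2}$$
Thus $\mu:=\mu_1$ is the throughput of a lone backlogged node. We call $\mu^*:=\max_u\mu_u\le1$ the *peak throughput* of a channel.

*Lemma 1:* Whatever the contenders and their stages, a slot satisfies $P(\text{success})\le\mu^*\,\mathbb E[\text{length}]$. Moreover, $\mu^*=\mu$ if and only if $T_cx^2\ge\sigma$.

*Proof:* The quantity $P(\text{success})-\mu^*\mathbb E[\text{length}]$ is affine in each contender's attempt probability. It is therefore largest when each of these is $0$ or $\tau_0$, and there it is nonpositive by the definition of $\mu^*$.

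By (2), $\mu_u\le\mu_1$ if and only if $T_c((1+x)^u-1-ux)\ge(u-1)\sigma$. For $u=2$ this is the stated condition. It implies the other cases, because $(1+x)^u-1-ux\ge\binom u2x^2\ge(u-1)x^2$. ∎

For the DCF, $x=2/(W-1)$, and the condition reads $W\le1+2\sqrt{T_c/\sigma}$.

## III. An Outer Bound on the Stability Region

A backlogged node contends wherever it is placed. This costs every admissible policy a channel.

*Theorem 1:* For every $\delta>0$ there is an $M$, independent of $N$, such that for every admissible $\mathbf g$ and every $\boldsymbol\lambda\in\Lambda^{\mathbf g}$,
$$|\boldsymbol\lambda|\le(K-1)\mu^*+\delta+M\lambda_{\max}.$$

*Proof:* Let $\varepsilon=\delta/(K+3)$, where we may assume $\delta\le1$. By (1), choose $L$ such that any slot with at least $L$ contenders succeeds with probability at most $\varepsilon$. Call such a slot *crowded*.

Call node $i$ *mute* on an interval if $U_i(t')>\tau_0$ throughout it. Consider the nodes that are active at $t$ and are not sending a success in progress. Let $Y_t$ indicate that at least $KL$ of them are mute on $[t,t+2\ell]$. Each is mute independently with probability $(1-\tau_0)^{2\ell+1}$. We can therefore choose $M$ so that $P(Y_t=1\mid\text{past})\ge1-\varepsilon$ whenever at least $M$ nodes are active at $t$.

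These mute nodes remain active. One of them may switch at the end of a collision that was in progress at $t$, but none can switch during $[t+\ell,t+2\ell]$. So if $Y_t=1$, some channel holds $L$ of them throughout that interval. The slot covering $[t+2\ell,t+2\ell+1)$ on that channel is then crowded.

Give each crowded slot the price $\varepsilon$ and every other slot the price $\mu^*$. By Lemma 1, the success indicator of a slot minus its price times its length has nonpositive conditional mean. Let $D(t)$ count departures up to time $t$, and let $\zeta$ be the first time at which fewer than $M$ nodes are active.

Apply the Azuma–Hoeffding inequality to these differences, and also to $Y_t$ along each residue class modulo $2\ell+1$, with a union bound over time. This gives a constant $B$, independent of the initial state, such that with probability at least $3/4$, for all $t\le\zeta$,
$$D(t)\le\sum_{\text{slots begun before }t}\text{price}\times\text{length}+\varepsilon t+B,
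\qquad \sum_{t'<t}Y_{t'}\ge(1-2\varepsilon)t-B .$$
On this event, crowded slots cover at least $(1-2\varepsilon)t-B-2\ell$ of the first $Kt$ units of channel time. After enlarging $B$, we obtain
$$D(t)\le Rt+B\quad\text{for all }t\le\zeta,\qquad R:=(K-1)\mu^*+\delta .$$

Suppose the asserted inequality fails. Then $N>M$, and for some $\eta>0$ every set $S$ of $N-M$ nodes has total rate above $R+\eta$. Enlarge $B$ again so that, with probability at least $3/4$, every such $S$ receives at least $(R+\eta)t-B$ packets by time $t$, for all $t$.

Start with all queues larger than $2B$. With probability at least $1/2$, we have $\sum_{i\in S}Q_i(t)>\eta t$ for every $S$ and all $t\le\zeta$. At a finite $\zeta$, some $S$ would have only empty queues. Hence $\zeta=\infty$ on this event, the backlog grows linearly, and $\boldsymbol\lambda\notin\Lambda^{\mathbf g}$. ∎

## IV. Stability Region of Switching After Resolution

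### A. The policy

*Definition 3:* Under SAR, node $i$ has a weight $w_i\in(0,1]$ and two bits $b_i,o_i$, initially 0.

- At the end of a collision, each transmitter sets $b_i=1$. Each other node on that channel sets $o_i=1$.
- At the end of a success on channel $k$, the sender $i$ moves to channel $k+1$ with probability
$$\begin{cases}0,& b_i=0,\\ 1,& b_i=1,\ o_i=0,\\ w_i,& b_i=o_i=1.\end{cases}$$
All nodes that were on channel $k$, including the sender, then clear both bits.

When all weights are 1, a successful node moves exactly when it has collided since the previous success on its channel.

*Remark 1:* SAR is nonpreemptive and ignores queue lengths. It commutes with rotation of the channels. If the initial positions are independent and uniform, each node is therefore on each channel with probability $1/K$ at all times. In this sense SAR is an equi-occupancy policy for any weights.

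*Remark 2:* If a node has a bit set, then a collision has occurred on its channel since the last success there, and the transmitters of that collision are still present. Hence a lone node has clear bits, and an occupied channel never becomes empty.

### B. The stability region

Let $\mathcal H$ be the set of ordered tuples $h=(h_1,\dots,h_{K-1})$ of distinct nodes. Define a probability distribution on $\mathcal H$, and its marginals, by
$$\pi(h)\propto\prod_{r=1}^{K-1}w_{h_r},\qquad \pi_i=\sum_{h\ni i}\pi(h).$$

*Theorem 2:* For every $A>0$ there are $c>0$ and $N_0$ such that the following holds whenever $N\ge N_0$ and $\lambda_i,w_i\ge N^{-A}$ for all $i$.

1. If $\lambda_i\le\mu\pi_i-e^{-cN}$ for every $i$, then $\boldsymbol\lambda\in\Lambda^{\rm SAR}$.
2. If $\lambda_i\ge\mu\pi_i+e^{-cN}$ for some $i$, then $\boldsymbol\lambda\notin\Lambda^{\rm SAR}$.

The proof occupies the next three subsections. With equal weights, the box is a cube of side $(K-1)\mu/N$. Unequal loads are handled by letting each node use its own rate as its weight.

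*Theorem 3:* Consider a sequence of systems with $N\to\infty$, $\lambda_{\min}\ge N^{-A}$ for a fixed $A$, $\lambda_{\max}\to0$ and $|\boldsymbol\lambda|\to R$.

1. If $R<(K-1)\mu$, then SAR with $w_i=\lambda_i$ is stable for all large $N$.
2. If $R>(K-1)\mu^*$, then for all large $N$ no admissible policy is stable.

In particular, if $T_cx^2\ge\sigma$, then for such loads SAR is asymptotically throughput optimal among all admissible policies.

*Proof:* Let $e_r$ be the $r$th elementary symmetric polynomial in the rates other than $\lambda_i$. Since $(K-1)e_{K-1}\le e_1e_{K-2}$,
$$\pi_i=\frac{\lambda_ie_{K-2}}{\lambda_ie_{K-2}+e_{K-1}}\ge\frac{(K-1)\lambda_i}{|\boldsymbol\lambda|+(K-2)\lambda_i}.$$
In the first case there is thus a $\delta>0$ with $\mu\pi_i\ge(1+\delta)\lambda_i\ge\lambda_i+\delta N^{-A}$ for all $i$ and all large $N$, and Theorem 2 applies. The second case follows from Theorem 1, and the last statement from Lemma 1. ∎

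### C. Formation of the cluster

If $|\boldsymbol\lambda|>K$, the system is unstable and the hypothesis of part 1 of Theorem 2 fails. We may therefore assume $|\boldsymbol\lambda|\le K$. Below, $N$ is large and $n=N-K+1$. The positive constants $c$ and $C$ depend only on $A$ and the parameters in **A3**, and may change from line to line.

Under SAR the system is a Markov chain. Its state records the queues, positions, stages, bits and slots in progress. We consider only states reachable from initial states.

We need long-run estimates that are uniform in the starting state. Fix $N$, $\boldsymbol\lambda$ and the weights, and take any states $z_v$ and horizons $T_v\to\infty$. The *rate* of an event is the limit of its expected number of occurrences before $T_v$, starting from $z_v$, divided by $T_v$. Fractions of time are defined in the same way. We use finitely many such quantities, and pass to a subsequence along which all of them converge.

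To *block* a slot means to require that two specified contenders transmit or, if there is just one contender, that it stay silent. This rules out a success, and has conditional probability at least $\min\{\tau_m^2,1-\tau_0\}$. After all new slots have been blocked for $\ell$ time units, no success is in progress.

*Lemma 2:* Suppose no success is in progress and channel $k$ holds $u\ge2$ nodes. With probability at least $N^{-C}q^u$, within $C\log N$ time units an active node moves from $k$ to $k+1$, and no other success begins before it does so.

*Proof:* See Appendix A. ∎

*Definition 4:* A state is *sorted*, with type $h\in\mathcal H$, if there is a channel $J$ such that:

- channel $J+r$ holds only node $h_r$, for $r=1,\dots,K-1$;
- no success is in progress on $J$, and at least $n-1$ of its $n$ nodes are active.

*Lemma 3:* The fraction of time spent in sorted states is at least $1-e^{-cN}$.

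*Proof:* We first dispose of empty channels. From any state with an empty channel, block all slots for $\ell$ time units. If a channel is still empty, apply Lemma 2 to a channel with at least two nodes, and then to the following channels in turn, until a node lands on an empty one. The time taken is bounded above and the probability is bounded below, uniformly in the state. By Remark 2, the expected total time with an empty channel is uniformly bounded. Its fraction is therefore zero.

Let $a_k(t)$ count the active nodes on channel $k$, excluding the sender of a success in progress. Let $a=\max_ka_k$, and let $\nu(u)$ be the fraction of time with $a=u$. The count $a_k$ decreases only when a success begins on $k$, and then by at most one. By (1), the rate of crossings from $\{a>u\}$ to $\{a\le u\}$ is at most
$$\nu(u+1)\min\{1,Nq^u\}. \tag{3}$$
Crossings in the opposite direction have the same rate. We now bound that rate from below.

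Suppose no channel is empty and $a=a_J=u\le n-1$. Block all slots for $\ell$ time units, which does not decrease $a_J$. There are two cases.

- If $J$ now holds more than $u$ nodes, then either $a_J>u$ already, or one arrival during a further blocked time unit makes it so.
- Otherwise, the other $K-1$ channels hold $N-u\ge K$ nodes, so one of them holds at least two. Take the last such channel before $J$ in cyclic order. The channels between it and $J$ hold one node each. Applying Lemma 2 to it, and then to each of these in turn, adds an active node to $J$.

In both cases $a$ exceeds $u$ within $C\log N$ time units with probability at least $N^{-C}q^{N-u}$. Each crossing is credited to at most $C\log N$ starting times. Comparison with (3) gives
$$\nu(u)\le N^Cq^{2u-N}\nu(u+1),\qquad u\le n-1 .$$
Since $\sum_{j=u}^{n-1}(2j-N)=(n-u)(u-K)$, iteration yields
$$\nu(u)\le\big(N^Cq^{u-K}\big)^{n-u}.$$
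With $u_0=\lceil N/K\rceil-1$, it follows that $\nu(u)\le e^{-cN(n-u)}$ for $u_0\le u<n$.

It remains to treat the levels below $u_0$. From any state, all nodes receive a packet in the next time unit with probability at least $(2N^A)^{-N}$, and then $a\ge u_0$. Using (3) at level $u_0-1$, and $n-u_0\ge N/3$, we get
$$\sum_{u<u_0}\nu(u)\le(2N^A)^N\nu(u_0)\le(2N^A)^Ne^{-cN^2/3}.$$
Thus, outside a fraction $e^{-cN}$ of the time, $a\ge n$ and no channel is empty. Every such state is sorted. ∎

### D. Turnover on the free channels

We call $h_1,\dots,h_{K-1}$ the *holders*. A sorted state is *settled* if every holder is in stage 0, and every node on $J$ is active, in stage $m$, and has both bits set. The system then remains settled, with the same type, until a success begins on $J$. We call that event an *exit*.

Define a transition matrix $\mathbf P$ on $\mathcal H$ as follows. Given $h$, choose $j$ uniformly among the $n$ other nodes. With probability $1-w_j$, keep $h$. Otherwise call $j$ the *traveller* and, for $r=1,\dots,K-1$ in turn, exchange the current traveller with $h_r$ with probability $1/2$, independently.

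*Lemma 4:*

1. From a sorted state, with probability at least $1-e^{-cN}$, the system becomes settled with the same type within $N^C$ time units, before any success begins on $J$.
2. Given the past and an exit from type $h$, the type of the next settled state has a law within $e^{-cN}$ of $\mathbf P(h,\cdot)$ in total variation. Never settling again counts as an additional outcome.

*Proof:* See Appendix B. ∎

The queue lengths do not appear in $\mathbf P$. A nearly empty holder may take a long time to collide with a newcomer. Once they collide, however, the two are in identical backoff states, and exactly one of them leaves.

*Lemma 5:* Every probability vector $y$ on $\mathcal H$ satisfies $\|y-\pi\|_1\le N^C\|y-y\mathbf P\|_1$.

*Proof:* Fix the outcomes of the $K-1$ coin tosses. The map from the initial traveller and holders $(j,h)$ to the final ones $(j',h')$ is then a fixed permutation of $K$ coordinates. It is a bijection, and it preserves $w_j\pi(h)$. The probability flow into $h'$ through steps with a traveller is therefore $n^{-1}\sum_{j'\notin h'}w_{j'}\pi(h')$. This equals the flow out of $h'$ through such steps, so $\pi\mathbf P=\pi$.

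One step replaces any prescribed holder by any prescribed non-holder, leaving the rest in place, with probability at least $2^{1-K}N^{-A-1}$. To go from $h$ to $h'$, first replace all holders by nodes that belong to neither tuple, and then install $h'$. Thus all entries of $\mathbf P^{2K-2}$ are at least $N^{-C}$. This matrix contracts $\ell_1$ distances between probability vectors by the factor $1-N^{-C}$, so
$$\|y-\pi\|_1\le(2K-2)\|y-y\mathbf P\|_1+(1-N^{-C})\|y-\pi\|_1 .$$
The claim follows. ∎

### E. Service rates and stability

*Proposition 1:* The rate $d_i$ of successes of node $i$ satisfies $d_i\le\mu\pi_i+e^{-cN}$. If $Q_i>T_v$ in each starting state $z_v$, then also $d_i\ge\mu\pi_i-e^{-cN}$.

*Proof:* Let $\phi(h)$ be the fraction of time spent in settled states of type $h$, and let $\rho$ be the rate of exits. By (1), $\rho\le Nq^{n-1}$. Entrances to the settled states also have rate $\rho$. By Lemma 4, an entrance follows any sorted but unsettled state within $N^C$ time units with probability at least $1/2$. Such states therefore occupy a fraction at most $2N^C\rho$ of the time. Together with Lemma 3, this gives
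$$\sum_h\phi(h)\ge1-e^{-cN}. \tag{4}$$

Let $y(h)$ be the rate of slots that begin on $J$ in a settled state of type $h$. All such slots have $n$ contenders in stage $m$. They thus have a common mean length $\bar L\in[1,\ell]$ and a common success probability $\theta>0$. They cover each settled period, up to an error of $\ell$ at each end, so
$$\sum_h|\phi(h)-\bar Ly(h)|\le2\ell\rho . \tag{5}$$

Exits from type $h$ have rate $\theta y(h)$, and so do entrances to type $h$. Apart from one at each end of the horizon, exits are paired with the entrances that follow them. By the Markov property and Lemma 4,
$$\|\theta y-\theta y\mathbf P\|_1\le2e^{-cN}\|\theta y\|_1 .$$
Cancel $\theta$ and apply Lemma 5 to $y/\|y\|_1$. Using (4) and (5), we obtain $\|\phi-\pi\|_1\le e^{-cN}$.

Now consider the slots that begin on the channel of node $i$ in a settled state in which $i$ is an active holder. Each has a single contender in stage 0. Their rate of successes is therefore $\mu$ times the fraction of time they cover. That fraction is at most $\sum_{h\ni i}\phi(h)+\ell\rho$. It is at least $\sum_{h\ni i}\phi(h)-\ell\rho$ if $i$ is always active, as it is when $Q_i>T_v$ initially.

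Every other success of $i$ begins in an unsettled state or is an exit. These successes have rate at most $e^{-cN}$. ∎

*Proof of Theorem 2:* Choose the constant in the theorem so that its margin is at least three times the error $\eta=e^{-cN}$ of Proposition 1.

For part 2, take all $z_v$ equal to one initial state. The horizons are arbitrary, so Proposition 1 gives $\liminf_T\mathbb E[Q_i(T)]/T>0$.

For part 1, we claim that there is a $T$ such that, for every $i$ and every state with $Q_i>T$, node $i$ has on average at least $(\lambda_i+\eta)T$ departures in the next $T$ time units. Otherwise there would be a node $i$, horizons $T_v\to\infty$ and states $z_v$ contradicting the lower bound of Proposition 1.

Arrivals and departures in $T$ time units have bounded second moments. Hence $V=\sum_iQ_i^2$ satisfies, for some finite $B$,
$$\mathbb E[V(t+T)-V(t)\mid\text{state at }t]\le B-2\eta T\sum_iQ_i(t).$$
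Summing over $t=0,T,2T,\dots$ bounds the average expected backlog at these times. At intermediate times the expected backlog is larger by at most $|\boldsymbol\lambda|T$. ∎

## V. Comparison and Applicability

### A. SAS and SAC

These policies are defined in [1] for two channels. A node in stage $s$ changes channel with probability $\alpha_s$, after a success under SAS and after a collision under SAC. Both treat the channels symmetrically, as SAR does.

*Proposition 2:* Let $K=2$ and fix $\alpha_0,\dots,\alpha_m>0$. There is a $c>0$ such that, for all large $N$, no $\boldsymbol\lambda$ with $\lambda_{\min}\ge e^{-cN}$ is stable under SAS or under SAC.

*Proof:* See Appendix C. ∎

SAC fails because it keeps both channels crowded. SAS does form a cluster, but its lone nodes soon leave the free channel and rejoin the cluster.

There is no conflict with the optimality theorem of [1], which assumes that collisions are decoupled. Under SAR a node sees very long runs of collisions and very long periods without any. What our results show is that the occupancy distribution alone does not determine the stability region of the exact system, even to within a polynomial factor.

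### B. Numerical values and limitations

The test parameters of [1], at 11 Mbps per channel, give $\sigma=20$, $T_s\approx1548$ and $T_c\approx1334$ microseconds. Then $\mu=\mu^*$ for all $W\le17$, whatever the value of $m$. For $W=32$, (2) gives $1/\mu\approx1858$ and $1/\mu^*=1/\mu_3\approx1739$, so $\mu/\mu^*\approx0.936$. For slotted Aloha, where all slots have equal length, the condition is $\tau_0\ge1/2$.

Three limitations should be kept in mind.

First, the results are asymptotic, and we have not estimated $N_0$. The argument needs $q^{N/K}$ to be small. For $W=32$ and $m=5$, this requires at least thousands of nodes.

Second, a node in the cluster waits a time of order $q^{-N}$ for its next success. Slow recovery from overload is unavoidable without preemption. If all queues are non-empty, some channel holds at least $N/K$ packets in service. By (1), its first success takes at least $q^{1-N/K}/N$ slots on average under any nonpreemptive policy.

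Third, the proofs use memoryless backoff. They do not cover uniform backoff counters, or the successive attempts discussed in [1].

## VI. Conclusion

With fixed memoryless backoff and many nodes of small rate, every admissible switching policy loses one channel. When the rates are also at least inverse polynomial in $N$, SAR confines the loss to that channel and shares out the others, each at the throughput of a lone node. This is asymptotically optimal for $W\le1+2\sqrt{T_c/\sigma}$. Two questions remain open: 1) the exact threshold for larger windows, which lies between $(K-1)\mu$ and $(K-1)\mu^*$; 2) the stability region of SAS with $\alpha_0=0$, such as the choice $\alpha_s=s/m$ tested in [1], which Proposition 2 does not cover.

## Appendix A
## Proof of Lemma 2

Choose nodes $i$ and $j$ on channel $k$. Choose $r=O(\log N)$, with $r\ge\max\{m,1\}$, so large that
$$N\cdot P\big(\mathrm{Bin}(r,\tau_m)<m\big)\le\tfrac12 .$$

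Require that $i$ and $j$ each receive two packets in the first time unit, and that there be no other arrivals for $(r+2)\ell$ time units. Since $|\boldsymbol\lambda|\le K$, this has probability at least $\frac14N^{-4A}e^{-K(r+2)\ell}\ge N^{-C}$.

Block all new slots on all channels. On channel $k$, use $i$ and $j$ as the specified transmitters once their packets have arrived, and stop after $r$ such collisions. During these collisions the set of contenders on $k$ is fixed. Blocking places no condition on its other members, and their decisions do not affect the slot lengths. Each of them transmits in each slot with probability at least $\tau_m$. With conditional probability at least $1/2$, all contenders on $k$ are therefore in stage $m$ afterwards.

In the next slot on $k$, require that $i$ alone transmit. This has probability at least $\tau_mq^{u-1}$. Keep blocking the other channels until this slot ends. Node $i$ has $b_i=1$, so it switches with probability at least $N^{-A}$, and it still has a packet.

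The whole sequence lasts at most $(r+2)\ell$ time units. It involves $O(\log N)$ blocked slots, which contribute a further factor of at least $N^{-C}$. ∎

## Appendix B
## Proof of Lemma 4

We use the following consequence of (1). If channel $J$ holds at least $n-1$ active nodes that are not sending a success, then for any fixed $C$,
$$P(\text{a new success begins on }J\text{ within }N^C\text{ time units})\le N^{C+1}q^{n-2}. \tag{6}$$

*Part 1.* Until a success begins on $J$, no node moves and no bit on $J$ is cleared. If a node on $J$ is inactive, it receives a packet within $\lceil N^{A+1}\rceil$ time units, except with probability at most $e^{-N}$.

In each of the next $N$ slots on $J$, a given node takes part in a collision with conditional probability at least $\tau_m^2$. It overhears one with conditional probability at least $(1-\tau_0)\tau_m^2$. A holder in a positive stage is active, and returns to stage 0 with probability at least $\tau_m$ in each slot of its channel. Binomial tail bounds, a union bound over the nodes, and (6) prove the claim.

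*Part 2.* All contenders on $J$ are in stage $m$, so the sender $j$ is uniform among them. It has both bits set. With probability $1-w_j$ it stays, the state at the end of its slot is sorted with type $h$, and part 1 applies.

Suppose it moves. Consider a modified system in which no further node may leave $J$. It agrees with the real system until the next success begins on $J$.

In the modified system, suppose a traveller enters channel $J+r$, where $1\le r\le K-1$. It has just succeeded, so it is in stage 0 with clear bits. The holder $h_r$ has been alone since the system was settled, so the same is true of it. Until they first collide, both stay in stage 0 and neither moves.

After their first collision, both are active and in the same stage, with $b=1$ and $o=0$. Every further collision involves both of them, so this remains true until the next success. Queue lengths and arrivals play no role during that period. Conditionally on the past, each node is the next successful sender with probability $1/2$. The sender moves to $J+r+1$. The other node clears its bits and remains alone.

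This is exactly the $r$th exchange in the definition of $\mathbf P$. After $K-1$ exchanges, the traveller enters $J$.

It remains to bound the time taken. From any moment before their first collision, the two nodes both receive a packet in the next time unit, and both transmit in the first slot that begins thereafter, with probability at least $\frac14N^{-2A}\tau_0^2$. This takes at most $2\ell$ time units. After the first collision, each slot is a success with probability at least $2\tau_m(1-\tau_0)$. All exchanges are thus complete within $N^C$ time units, except with probability $e^{-cN}$.

By (6), with probability at least $1-e^{-cN}$ the real system follows the modified one until the exchanges are complete, and is then sorted. It is not settled earlier, because $J$ first has a success in progress and then holds only $n-1$ nodes. Part 1 completes the proof. ∎

## Appendix C
## Proof of Proposition 2

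Here the constants may also depend on the $\alpha_s$. Let $T=\lceil q^{-N/4}\rceil$. We show that there is a $c'>0$ such that, from any state in which all queues exceed $T$, the expected number of departures in the next $T$ time units is at most $e^{-c'N}T$.

*SAS.* Some channel $k$ holds at least $N/2$ nodes. Until a new success begins there, at most one of them leaves. By (1), a new success begins there within $T$ time units with probability at most $TNq^{N/2-2}$. Before that happens, each node on the other channel makes on average at most $1/\min_s\alpha_s$ successes before it joins $k$. The expected number of departures is therefore at most
$$2+\frac N{\min_s\alpha_s}+2T^2Nq^{N/2-2}\le e^{-c'N}T .$$

*SAC.* Fix a time $t$ with $t+3\ell<T$, counted from the given state. Each of the following statements holds with probability at least $1-e^{-cN}$, by binomial tail bounds.

At least $cN$ nodes are mute on $[t,t+\ell)$. Hence some channel holds at least $cN$ nodes that are not transmitting at $t+\ell$. They all contend in its next slot, which ends before $t+3\ell$. At least $cN$ of them stay silent in that slot, and at least $cN$ of them collide and switch. At least $cN$ members of each group are then mute up to and including time $t+3\ell$.

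Any slot that begins at $t+3\ell$, on either channel, thus has at least $cN$ contenders. By (1), a success begins at that time with probability at most $e^{-cN}$. The expected number of departures is therefore at most $6\ell+2+2Te^{-cN}\le e^{-c'N}T$.

*Instability.* Let $\lambda_{\min}\ge e^{-c'N/2}$, and let $\zeta$ be the first multiple of $T$ at which some queue is at most $T$. Apply the Azuma–Hoeffding inequality to the departures in successive blocks of length $T$, and the law of large numbers to the arrivals. This gives a constant $B$, independent of the initial state, such that with probability at least $1/2$,
$$Q_i(t)\ge Q_i(0)+\lambda_it/2-B$$
for every $i$ and every multiple $t\le\zeta$ of $T$. If all initial queues exceed $T+B$, then $\zeta=\infty$ on this event, and all queues grow linearly. ∎
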